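\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Distribution Regression without Instruments or a Known Link:\\ Identification from One Binary Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

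\begin{document}
\maketitle

\begin{abstract}
\noindent This paper identifies the distribution regression model with continuous endogenous regressors without excluded instruments, a known link function or a known copula. We assume a monotone first stage, smooth coefficients, and a joint error distribution that is the same at all thresholds and for both values of a binary covariate. The covariate may change every coefficient. For a continuous outcome with interval support, the structural distribution function is identified if no regressor's quantile-quantile map between the two groups agrees on an interval with a member of an explicit finite-dimensional family. With mass points, this holds on a restricted range. The family is sharp: each member admits a counterexample on a short interval. For one bounded regressor, under further smoothness and crossing conditions, a least squares estimator converges at rate $\sqrt n$ to a Gaussian process.
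\end{abstract}

\noindent\textbf{JEL Classification:} C14, C26

\noindent\textbf{Keywords:} Control function, endogeneity, exclusion restriction, unknown link function

\section{Introduction}

Distribution regression (DR) describes a conditional distribution by one binary response model for each threshold of the outcome \citep{fp95,cfm13}. If a regressor is endogenous, as education is in a wage equation, the object of interest is the structural distribution function. It gives the distribution that would arise if the regressor were set externally.

\citet{wied22} estimates this function by IV probit at each threshold. This requires an excluded instrument, a linear first stage and jointly normal errors. \citet{cfnsv20} and \citet{mw26} allow for more general control functions. \citet{cfhw26} work with a binary instrument under a restriction on the copula of the errors. All of these approaches need an excluded variable. \citet{wied22} raises the question whether DR can do without one, and suggests the rank-based correction of \citet{bmw24}. That correction, the related proposal of \citet{pg12} and its version for binary outcomes \citep{mw24} specify the form of the dependence between the errors. They replace one strong assumption by another.

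There are several results without exclusion restrictions in other models. For linear outcome equations, \citet{kv10} and \citet{lewbel12} use heteroskedasticity, and \citet{tz26} use shifts in the distribution of the first-stage error. \citet{dong10} and \citet{ejl16} identify index models through a first stage that is nonlinear in continuous covariates. Closest to us, \citet{dhs23} compare two groups at equal ranks of the regressor, as \citet{torg15} and \citet{df15} do with a valid instrument. Their outcome equation is nonparametric in the regressor. However, the direct effect of the group must be a transformation of the outcome that does not involve the regressor, and the two distribution functions of the regressor must cross. \citet{dhs24} also rely on a local irrelevance condition.

The present paper shows that DR needs neither an excluded variable nor a specified error distribution. We keep an index that is linear in the endogenous regressors and a joint error distribution that is the same at all thresholds. The link and the copula are unknown. There is one binary covariate, independent of the errors, which may change all coefficient functions. Under regularity and range conditions, the structural distribution function is then identified by a condition on the first stage alone. It suffices that the quantile-quantile map of each regressor between the two groups solves on no interval the differential equation \eqref{ode} below. The result holds for every outcome equation and every copula in the model, and for any number of endogenous regressors. We also determine exactly the first stages for which identification can fail on a short interval.

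The information comes from comparing different thresholds in the two groups, so estimators that treat each threshold separately do not use it. The comparison gives linear equations for the coefficients. The main work is to classify the cases in which these equations have an extra solution. The same equations lead to a least squares estimator.

Section 2 introduces the model and Section 3 contains the identification results. Section 4 treats estimation, Section 5 monotonization, and Section 6 concludes. The proofs of the theorems are in the Appendix.

\section{Model}

We observe an outcome $Y$, endogenous regressors $D\in\R^k$ and a covariate $X\in\{0,1\}$ with $0<\Pr(X=1)<1$. The covariate might indicate a region, a cohort, one of two cross-sections, or an instrument whose exclusion is in doubt. The identification results can be applied conditionally on further covariates. For every threshold $y$,
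\begin{equation}\label{model}
\begin{aligned}
1\{Y\le y\}&=1\{U(y)\le f_X(y,D)\}, & f_x(y,d)&=a_x(y)+b_x(y)^\top d,\\
D_j&=m_{Xj}(V_j), & j&=1,\dots,k.
\end{aligned}
\end{equation}
Outside the range of $Y$, we allow $a_x(y)=\pm\infty$. No relation between $(a_0,b_0)$ and $(a_1,b_1)$ is imposed. Write $m_x(v)=(m_{x1}(v_1),\dots,m_{xk}(v_k))$ and $\cD_x=m_x((0,1)^k)$.

\begin{assumption}\label{a1}
\begin{itemize}
\item[(a)] $V$ has uniform marginals and a positive density on $(0,1)^k$. Each $m_{xj}$ is continuously differentiable with positive derivative.
\item[(b)] $(U(y),V)$ is independent of $X$ for every $y$. The function $G(u|v)=\Pr(U(y)\le u\,|\,V=v)$ does not depend on $y$, is continuous in $(u,v)$, and is strictly increasing in $u\in\R$.
\item[(c)] On a given open set $\cY\subset\R$, the coefficients are continuously differentiable, and $\partial_yf_x(y,d)>0$ for all $d\in\cD_x$.
\end{itemize}
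\end{assumption}

A \emph{structure} consists of coefficients, first stages and error distributions satisfying Assumption \ref{a1}. A quantity is \emph{identified} if it is the same in all structures that generate the observed distribution of $(Y,D,X)$. The outcome may have mass points outside $\cY$. In \citet{wied22}, $G$ comes from a bivariate normal distribution. Here it is unknown.

The conditional distribution function of $Y$ given $X=x$ and $D=d$ is
\begin{equation}\label{cond}
F_x(y|d)=G\big(f_x(y,d)\,\big|\,m_x^{-1}(d)\big).
\end{equation}
Integrating out the control variable $V$, as in \citet{in09}, gives the structural distribution function
\[
F_x^*(y|d)=\Lambda\big(a_x(y)+b_x(y)^\top d\big),\qquad \Lambda(u)=\mathbb{E}\,G(u|V).
\]
This is a DR model with unknown link $\Lambda$. If $U(y)=U$ for all $y$, it is the distribution function of the potential outcome $\inf\{y:f_x(y,d)\ge U\}$.

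Let $\cU$ be the set of index values that every subpopulation attains inside $\cY$:
\[
\cU=\{u\in\R:\ u\in f_x(\cY,d)\text{ for }x=0,1\text{ and all }d\in\cD_x\}.
\]
We speak of the \emph{continuous case} if $\cY$ is an interval to which every $F_x(\cdot|d)$ gives mass one. Then $\cU=\R$. If $Y$ is censored at a minimum wage $y^*$ and $\cY=(y^*,\infty)$, then $\cU$ contains all $u>\sup_{x,d}f_x(y^*,d)$.

\section{Identification}

\subsection{Identification without an Exclusion Restriction}

The functions $m_{xj}$ are conditional quantile functions. Hence the quantile-quantile maps
\[
S_j=m_{1j}\circ m_{0j}^{-1}
\]
are observed. For $k=1$, we write $S$. Individuals with $(X,D)=(0,d)$ and $(X,D)=(1,S(d))$ have the same value of $V$. By \eqref{cond}, for any two thresholds $s,t\in\cY$,
\begin{equation}\label{cross}
F_0(s|d)=F_1(t|S(d))\quad\Longleftrightarrow\quad a_0(s)+b_0(s)d=a_1(t)+b_1(t)S(d).
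\end{equation}
The left side involves only observed functions. The right side is linear in the coefficients and free of $G$. It is also solved by the indices $\alpha+\lambda f_x$, which reflects the arbitrary location and scale of $U(y)$. Whether there are other solutions depends on the following property.

\begin{definition}\label{def}
A function $S$ with continuous positive derivative is \emph{exceptional} on an open interval if there are an affine vector field $\xi(P)=MP+c$ on $\R^2$ with flow $(\varphi_r)_{r\in\R}$, vectors $A_0,B_0,A_1,B_1\in\R^2$ and a continuously differentiable function $r$ such that, on this interval,
\begin{equation}\label{exc}
A_0+B_0d=\varphi_{r(d)}\big(A_1+B_1S(d)\big)
\end{equation}
and the vectors $B_0$ and $\xi(A_0+B_0d)$ are linearly independent. It is \emph{nowhere exceptional} if it is exceptional on no open interval.
\end{definition}

An exceptional map thus carries one straight line to another along the solutions of $\dot P=MP+c$. Locally, such maps are described by finitely many parameters. They include affine maps, powers, the exponential function and the logarithm.

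\begin{theorem}\label{t1}
\begin{itemize}
\item[(a)] Suppose that Assumption \ref{a1} holds and that $S_1,\dots,S_k$ are nowhere exceptional. Then $F^*_x(y|d)$ is identified whenever $d\in\cD_x$ and $f_x(y,d)\in\cU$. In the continuous case, this covers all $y\in\cY$ and $d\in\cD_x$.
\item[(b)] Conversely, let $k=1$ and let $S$ be exceptional near $d_*$. For every sufficiently short open interval $\cD_0\ni d_*$, there are two structures with quantile-quantile map $S$ on $\cD_0$ and the same distribution of $(Y,D,X)$ whose structural distribution functions differ at a point with index in $\cU$.
\item[(c)] If $S$ is exceptional on an interval, then on this interval
\begin{equation}\label{ode}
S'(d)\,\ell_1(S(d))\,q_0(d)=\ell_0(d)\,q_1(S(d))
\end{equation}
for nonzero polynomials $\ell_0,\ell_1$ of degree at most one and $q_0,q_1$ of degree at most two.
\end{itemize}
\end{theorem}

The condition in (a) involves only the distribution of $(D,X)$, as instrument relevance does. Part (c) makes it easy to check. An analytic map that solves \eqref{ode} on one interval solves it on its whole interval of definition.

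\begin{example}
The map $S(d)=d+\frac12\sin d$ is nowhere exceptional. Otherwise \eqref{ode} would hold on $\R$, and $S'(d)$ would have a finite or infinite limit as $d\to\infty$.

As a second case, let $D$ be normal or truncated normal in group $0$ and uniform in group $1$. Up to affine transformations, which preserve the form of \eqref{ode}, $S$ is the standard normal distribution function $\Phi$. Suppose that $\Phi'\,\ell_1(\Phi)/q_1(\Phi)=\ell_0/q_0$. The right side behaves like a power of $d$ as $d\to\infty$, so $\ell_1/q_1$ must have a simple pole at one. The expansion of Mills' ratio then gives $\ell_0/q_0=c\,(d+1/d)+O(d^{-3})$ with $c\neq0$. This is impossible, because $\ell_0/q_0$ can diverge at infinity only if it is affine. So $S$ is nowhere exceptional.
\end{example}

\begin{example}\label{ex2}
If $S$ is affine, for instance if $D$ is normal in both groups, one can add $\delta m_0(V)$ to both $U(y)$ and the index without changing the data. Identification then fails.

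Nonlinearity of $S$ is not enough either. Let $S(d)=\log d$ and, for $\lambda\ge0$,
\[
f_0(y,d)=y+\lambda e^yd,\qquad f_1(y,d)=y+\lambda e^y-d.
\]
In both groups, these indices arise from those for $\lambda=0$ through the increasing map $u\mapsto u+\lambda e^um_0(V)$. Applying the same map to $U(y)$ leaves the data unchanged. Yet $D$ has no effect in group $0$ if $\lambda=0$, and an effect at every threshold if $\lambda>0$.
\end{example}

\begin{remark}\label{null}
Let $k=1$, let $S$ not be affine, and consider the continuous case. Then $b_0=b_1=0$ on $\cY$ if and only if $(Y,D)$ has the same copula in both groups. Indeed, if the slopes vanish, $(a_X(Y),V)$ has the same distribution in both groups. If the copulas agree and $s,t$ have equal marginal ranks in their groups, then \eqref{cross} holds for all $d$, which forces $b_0(s)=b_1(t)=0$. Testing for the absence of a causal effect thus reduces to the two-sample problem for copulas studied by \citet{rs09}.
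\end{remark}

\subsection{Identification of the Coefficients}

From now on, $k=1$. A solution $d$ of \eqref{cross} is a \emph{transversal crossing} if $b_0(s)\ne b_1(t)S'(d)$. Equivalently, the observed threshold $t$ that matches $s$ has a nonzero derivative with respect to $d$. A \emph{crossing set} is a nonempty connected open set $\Omega\subset\cY^2$ together with a continuous choice $d(s,t)$ of transversal crossings. With $w(s,t)=S(d(s,t))$, consider the system
\begin{equation}\label{system}
\tilde a_0(s)+\tilde b_0(s)d(s,t)=\tilde a_1(t)+\tilde b_1(t)w(s,t),\qquad (s,t)\in\Omega.
\end{equation}
The unknown functions are defined on the two projections $\Omega_0,\Omega_1$ of $\Omega$. We write $\tilde f_x$ for their indices.

\begin{theorem}\label{t2}
Suppose that Assumption \ref{a1} holds with $k=1$ and that $\Omega$ is a crossing set.
\begin{itemize}
\item[(a)] If $S$ is nowhere exceptional, every solution of \eqref{system} has the form $\tilde f_x=\alpha+\lambda f_x$ with constants $\alpha,\lambda$.
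\item[(b)] Let $X$ be excluded, that is, $(a_0,b_0)=(a_1,b_1)$. If $S$ is affine and not the identity, and $\Omega_0\cap\Omega_1\neq\emptyset$, the same conclusion holds for every solution that satisfies the exclusion restriction.
\end{itemize}
In both cases, with exclusion maintained in (b), $F_x^*(y|d)$ is identified if $d\in\cD_x$ and $f_x(y,d)\in f_0(\Omega_0,z)$ for all $z\in\cD_0$.
\end{theorem}

Part (b) concerns a valid binary instrument and includes the linear first stage $S(d)=d+\gamma$ of \citet{wied22}. For this first stage, transversality means that the slope differs between the thresholds $s$ and $t$. Variation of the slope across thresholds can therefore take the place of joint normality.

\section{Estimation Procedure}

Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be an i.i.d.\ sample. The researcher chooses compact intervals $\cY_0,\cY_1\subset\cY$ and $K\subset\cD_0$, and a weight $\omega\ge0$ on $\cY_0\times\cY_1$. The weight selects pairs of thresholds that have a transversal crossing in $K$. The parameter is $\theta=(a_0,b_0,a_1,b_1)$, with $(a_x,b_x)$ restricted to $\cY_x$. For a fixed $d_*\in\cD_0$, we normalize the location and scale of $U(y)$ by
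\[
\Pi\theta:=\Big(\int_{\cY_0}f_0(y,d_*)\dd y,\ \int_{\cY_0}yf_0(y,d_*)\dd y\Big)^\top=(0,1)^\top=:e_2.
\]
This is possible because $f_0(\cdot,d_*)$ is strictly increasing.

The first step estimates the crossings. With a kernel $\kappa$ and $\kappa_h=\kappa(\cdot/h)/h$, let
\[
\hat F_x(y|d)=\frac{\sum_i1\{X_i=x\}\kappa_h(D_i-d)1\{Y_i\le y\}}{\sum_i1\{X_i=x\}\kappa_h(D_i-d)}.
\]
Let $\hat S=\hat H_1^{-1}\circ\hat H_0$, where $\hat H_x$ is the linearly interpolated empirical distribution function of $D$ in group $x$. Let $\hat d(s,t)$ be the smallest solution in $K$ of $\hat F_0(s|d)=\hat F_1(t|\hat S(d))$, and put $\hat w=\hat S(\hat d)$.

In the second step, $\hat\theta$ solves the normal equations of the least squares problem
\begin{equation}\label{ls}
\min_\theta\iint\omega(s,t)\big[f_0(s,\hat d(s,t))-f_1(t,\hat w(s,t))\big]^2\dd s\dd t+\|\Pi\theta-e_2\|^2.
\end{equation}
These equations are linear and need no regularization. Let $\hat f_x$ be the fitted index.

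The third step estimates the link. Put $\hat U_i=\hat f_{X_i}(Y_i,D_i)$ if $Y_i\in\cY_{X_i}$. Put $\hat U_i=-\infty$ if $Y_i$ lies below this interval and $\hat U_i=\infty$ if it lies above. The estimator is
\[
\hat F_x^*(y|d)=\frac1n\sum_{i=1}^n1\{\hat U_i\le\hat f_x(y,d)\}.
\]

Assumption \ref{a2} in the Appendix requires unique transversal crossings on the support of $\omega$, smoothness and a bounded regressor. It also fixes a compact interval $\cJ$ of index values attained inside $\cY_0$ and $\cY_1$. A fourth-order kernel with $h=n^{-1/5}$ is admissible.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1} and \ref{a2} hold with $k=1$ and that $S$ is nowhere exceptional. Then the estimators are well defined with probability tending to one. The processes
\[
\sqrt n(\hat\theta-\theta)\qquad\text{and}\qquad\sqrt n\big(\hat F^*_x(y|d)-F^*_x(y|d)\big)
\]
converge jointly in distribution, in the supremum norm, to centered Gaussian processes with continuous paths. The second process is indexed by all $(y,x,d)$ with $y\in\cY_x$, $d\in\cD_x$ and $f_x(y,d)\in\cJ$.
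\end{theorem}

Each crossing is estimated at a nonparametric rate. The rate $\sqrt n$ arises because \eqref{ls} averages over the partner threshold, as in the partial means of \citet{newey94} and the transformation estimator of \citet{horowitz96}. If $b_0=b_1=0$, there are no transversal crossings and Theorem \ref{t3} does not apply. This is the case characterized in Remark \ref{null}.

\section{Monotonicity}

The estimator need not increase in $y$. Fix $x$ and $d\in\cD_x$, and consider it on the compact interval $T=\{y\in\cY_x:f_x(y,d)\in\cJ\}$. It lies between the nondecreasing functions
\[
\hat F^-(y)=\inf_{z\in T,\,z\ge y}\hat F^*_x(z|d),\qquad \hat F^+(y)=\sup_{z\in T,\,z\le y}\hat F^*_x(z|d).
\]
Rearrangement and isotonic regression on $T$ preserve order and leave nondecreasing functions unchanged. Hence both can be taken to lie between $\hat F^-$ and $\hat F^+$. As in \citet{cfg10} and \citet{wlc20}, they do not affect the limit.

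\begin{corollary}\label{c1}
Under the conditions of Theorem \ref{t3}, $\sup_T(\hat F^+-\hat F^-)=o_p(n^{-1/2})$. Both monotonized estimators therefore have the same limit process on $T$ as $\hat F_x^*(\cdot|d)$.
\end{corollary}

\section{Conclusion and Outlook}

Outside an explicit family of first stages, one binary covariate identifies the DR model \eqref{model} on the range given in Theorem \ref{t1}. No exclusion restriction, link function or copula has to be specified. The result rests on the linearity of the index and on the invariance of the error distribution across groups and thresholds.

Several questions remain. Theorem \ref{t3} concerns a fixed distribution, and estimation is likely to be imprecise if $S$ is close to an exceptional map. Inference that is robust to this, a data-driven choice of $\omega$ and finite-sample evidence would be useful. It would also be of interest to classify the exceptional maps for indices that are polynomial in $D$.

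\appendix
\section{Appendix}

\begin{assumption}\label{a2}
\begin{itemize}
\item[(a)] The weight $\omega$ is Lipschitz. The set $\{\omega>0\}$ is connected and projects onto $\cY_0$ and $\cY_1$. For each $(s,t)$ in the support of $\omega$, \eqref{cross} has exactly one solution $d(s,t)$ in $K$. This solution is transversal and interior to $K$.
\item[(b)] $F_x(y|d)$ and the density $p_x(d)$ of $D$ given $X=x$ are three times continuously differentiable on $\cY\times\cD_x$, and $\partial_yF_x>0$ there.
\item[(c)] The kernel is symmetric, compactly supported and twice continuously differentiable, with $\int\kappa=1$ and $\int z^2\kappa(z)\dd z=0$. Moreover, $nh^6\to0$ and $nh^4/\log^2n\to\infty$.
\item[(d)] $\cD_x$ is bounded, $\partial_yF_x$ is bounded on $\cY_x\times\cD_x$, and $\partial_yf_x>0$ on $\cY_x\times\overline{\cD}_x$. The compact interval $\cJ$ satisfies $f_x(\min\cY_x,d)<u<f_x(\max\cY_x,d)$ for all $u\in\cJ$, $d\in\overline{\cD}_x$ and $x=0,1$.
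\end{itemize}
\end{assumption}

For $A,B\in\R^2$, write $A\wedge B=\det(A,B)$. Subscripts $s,t,d$ denote partial derivatives. A rectangle is a product $Q=I\times J$ of nonempty open intervals, and to \emph{shrink} $Q$ means to pass to a subrectangle. Let $\cR$ be the ring of finite sums $\sum_i\phi_i(s)\psi_i(t)$ with continuous real functions $\phi_i,\psi_i$.

We use two facts from complex algebraic geometry.
\begin{itemize}
\item[(F1)] On a smooth irreducible variety, a rational function that solves a monic polynomial equation with regular coefficients is regular. This is the normality of smooth varieties \citep[Chapter 2, Section 5]{shaf13}.
\item[(F2)] A regular function without zeros on a product of two irreducible varieties is a product of regular functions on the two factors (\citealp{rosenlicht61}; \citealp[Section 1]{kkv89}).
\end{itemize}

\begin{lemma}\label{l1}
Let $\rho=g_1/g_2$, where $g_1,g_2\in\cR$ have no zeros on $Q$. Suppose that $\rho$ and $1/\rho$ each solve a monic polynomial equation with coefficients in $\cR$. Then, on some subrectangle, $\rho(s,t)=\rho_0(s)/\rho_1(t)$ with continuous functions $\rho_0,\rho_1$ that have no zeros.
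\end{lemma}

\begin{proof}
Collect the finitely many functions of $s$ that occur in $g_1$, $g_2$ and the two equations in a continuous map $\phi:I\to\R^N$. Collect the functions of $t$ in $\psi$. Descending chains of algebraic sets terminate. We can therefore shrink $I$ so that the image under $\phi$ of every subinterval has the same Zariski closure $Z_0\subset\mathbb{C}^N$.

The set $Z_0$ is irreducible. Indeed, suppose that a product $h_1h_2$ of polynomials vanishes on $Z_0$ and $h_1$ does not. By continuity, $h_1\circ\phi$ has no zeros on some subinterval. There $h_2\circ\phi=0$, so $h_2$ vanishes on $Z_0$. Construct $Z_1$ from $\psi$ in the same way.

The set $\phi(I)\times\psi(J)$ is Zariski dense in $Z_0\times Z_1$. Hence $g_1/g_2$ defines a nonzero rational function on $Z_0\times Z_1$, and both monic equations hold for it, as is seen by clearing denominators. By (F1), this function and its reciprocal are regular on the product of the smooth loci of $Z_0$ and $Z_1$. By (F2), it factors there. The smooth loci are Zariski open and nonempty, so their preimages under $\phi$ and $\psi$ contain intervals. On the resulting subrectangle, $\rho(s,t)\rho(s_0,t_0)=\rho(s,t_0)\rho(s_0,t)$ for any fixed $(s_0,t_0)$. This gives the claim.
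\end{proof}

The next lemma is the core of the paper. In the language of \citet{bb38}, its Steps 3 and 4 show that an extra solution makes the level curves of $s$, $t$ and $d$ a hexagonal web on a subrectangle, unless $S$ is affine there.

\begin{lemma}\label{l2}
Let $d$ be continuously differentiable on a rectangle $Q$ with $d_sd_t\neq0$. Let $S$ have a continuous positive derivative on $d(Q)$, and put $w=S\circ d$. Let $\cN$ be the space of functions $g$ on $Q$ that can be written as
\begin{equation}\label{N}
g(s,t)=\alpha_0(s)+\beta_0(s)d(s,t)=\alpha_1(t)+\beta_1(t)w(s,t).
\end{equation}
\begin{itemize}
\item[(a)] The functions $\alpha_x,\beta_x$ are continuously differentiable. An element of $\cN$ that vanishes on a subrectangle is zero, and $\dim\cN\le4$.
\item[(b)] If $\dim\cN\ge3$, then $S$ is exceptional on a subinterval of $d(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $t_1\ne t_2$, we have $d(s,t_1)\ne d(s,t_2)$. Solving \eqref{N} at $t_1$ and $t_2$ for $\alpha_0(s),\beta_0(s)$ shows that these functions are continuously differentiable. The same argument applies to $\alpha_1,\beta_1$. If $g$ vanishes at the four points of a grid $\{s_1,s_2\}\times\{t_1,t_2\}$, then $\alpha_1,\beta_1$ vanish at $t_1$ and $t_2$, and hence $\alpha_0=\beta_0=0$. This proves the other two claims.

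(b) By (a), shrinking $Q$ preserves linear independence in $\cN$.

\emph{Step 1: Two families of lines.} Let $1,g,\tilde g\in\cN$ be linearly independent. Then $P=(g,\tilde g)^\top$ satisfies
\begin{equation}\label{P}
P=A_0(s)+B_0(s)d=A_1(t)+B_1(t)w,\qquad P_t=B_0d_t,\qquad P_s=B_1w_s.
\end{equation}
We claim that $B_0(s)\wedge B_1(t)\ne0$ somewhere. If $B_0\equiv0$, then $P(s,t)=A_1(t_1)+B_1(t_1)w(s,t_1)$ for a fixed $t_1$, so $P$ takes its values in a line. The same holds if $B_1\equiv0$. If neither vanishes identically but $B_0\wedge B_1\equiv0$, then all values of $B_0$ and $B_1$ are multiples of one vector. Again $P$ takes its values in a line. Each case contradicts linear independence. Shrink $Q$ so that $B_0\wedge B_1$ has no zeros.

\emph{Step 2: A quadratic equation.} Put
\[
\rho=-d_s/d_t=-w_s/w_t,\qquad \xi_0=A_0'+B_0'd,\qquad\xi_1=A_1'+B_1'w.
\]
The operator $\partial_s+\rho\partial_t$ annihilates $d$ and $w$. Applying it to \eqref{P} gives
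\begin{equation}\label{xi}
\xi_0=\rho\xi_1=B_1w_s+\rho B_0d_t.
\end{equation}
In particular, $\xi_0\wedge B_1\neq0$ and $\rho=(\xi_0\wedge B_1)/(\xi_1\wedge B_1)$. By \eqref{P},
\[
(B_0\wedge B_1)d=(A_1-A_0)\wedge B_1,\qquad (B_0\wedge B_1)w=B_0\wedge(A_0-A_1).
\]
Multiplying the numerator and denominator of $\rho$ by $B_0\wedge B_1$ thus expresses $\rho$ as a quotient of two elements of $\cR$ without zeros.

After shrinking, there is a linear functional $\nu$ such that $\nu B_0$ and $\nu B_1$ have no zeros. Then $d=(\nu P-\nu A_0)/\nu B_0$ and $w=(\nu P-\nu A_1)/\nu B_1$. Hence
\[
\xi_x=N_x\begin{pmatrix}1\\ \nu P\end{pmatrix},\qquad
N_x=\Big(A_x'-\frac{\nu A_x}{\nu B_x}B_x',\ \frac{B_x'}{\nu B_x}\Big),\qquad
\delta_x:=\det N_x=\frac{A_x'\wedge B_x'}{\nu B_x}.
\]
The matrix $N_0$ depends only on $s$, and $N_1$ only on $t$. By \eqref{xi}, $N_0-\rho N_1$ is singular. Expanding its determinant yields
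\begin{equation}\label{quad}
\delta_1(t)\rho^2-\tau(s,t)\rho+\delta_0(s)=0\qquad\text{with }\tau\in\cR.
\end{equation}

\emph{Step 3: Either $S$ is affine on an interval or Lemma \ref{l1} applies.} Shrink $Q$ so that each $\delta_x$ either has no zeros or vanishes identically. There are three cases.

If neither $\delta_x$ has zeros, dividing \eqref{quad} by $\delta_1$ and by $\delta_0\rho^2$ gives monic equations for $\rho$ and $1/\rho$.

Next, let exactly one of them vanish. By symmetry, suppose $\delta_0\equiv0$. Then $\rho=\tau/\delta_1\in\cR$, and we show that $1/\rho\in\cR$ as well. Since $A_0'\wedge B_0'=0$, the line spanned by $\xi_0$ depends only on $s$. By \eqref{xi}, it is also spanned by $A_1'(t)+B_1'(t)w(s,t)$. As $A_1'\wedge B_1'\ne0$, the map from $w$ to this line is an invertible projective map for each $t$. Fix $t_0$ and put $z(s)=w(s,t_0)$. It follows that
\[
w(s,t)=\frac{c_1(t)z(s)+c_2(t)}{c_3(t)z(s)+c_4(t)},\qquad c_1c_4-c_2c_3\ne0.
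\]
A fractional linear map is determined by its values at three fixed points, and its coefficients can be chosen as polynomials in these values. So the $c_i$ can be chosen continuously differentiable. Differentiation gives
\[
\frac1\rho=-\frac{w_t}{w_s}=-\frac{(c_1'z+c_2')(c_3z+c_4)-(c_1z+c_2)(c_3'z+c_4')}{(c_1c_4-c_2c_3)(t)\,z'(s)}\in\cR.
\]

Finally, let $\delta_0\equiv\delta_1\equiv0$. The line spanned by $\xi_0$ and $\xi_1$ then depends neither on $t$ nor on $s$. Let $\mu\ne0$ be a linear functional that vanishes on it. For each $s$, we have $\mu A_0'+(\mu B_0')d=0$ for an interval of values of $d$. So $\mu A_0$ and $\mu B_0$ are constant, and so are $\mu A_1$ and $\mu B_1$. Moreover, $\mu B_1\neq0$ because $\xi_0\wedge B_1\ne0$. Applying $\mu$ to \eqref{P} shows that $S$ is affine on $d(Q)$. An affine map is exceptional: take two parametrizations of one line, a constant field transversal to it, and $r=0$. This settles the third case.

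\emph{Step 4: A symmetry.} In the first two cases, Lemma \ref{l1} gives $\rho=\rho_0(s)/\rho_1(t)$ after shrinking. Take antiderivatives of $\rho_0$ and $\rho_1$ as new coordinates, again called $s$ and $t$. This preserves the hypotheses of the lemma and makes $\rho=1$. Now $\partial=\partial_s+\partial_t$ annihilates $d$ and $w$. For $g$ as in \eqref{N},
\[
\partial g=\alpha_0'+\beta_0'd=\alpha_1'+\beta_1'w.
\]
So $\partial$ maps $\cN$ into itself.

\emph{Step 5: The flow.} The operator $\partial$ acts on $\cN$ modulo constants, a real space of dimension two or three. Every linear map of such a space has an invariant plane. (In dimension three, take the annihilator of a real eigenvector of the transpose.) We can therefore choose $g,\tilde g$ anew so that $1,g,\tilde g$ are linearly independent and
\[
\partial P=MP+c=:\xi(P)
\]
with constant $M$ and $c$. By Step 1, $B_0\wedge B_1\neq0$ near some point $(s_0,t_0)$. In the direction $(1,1)$, the functions $d$ and $w$ are constant and $P$ follows the flow of $\xi$. For small $r$ and $d=d(s_0,t_0+r)$, we obtain
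\[
A_0(s_0)+B_0(s_0)d=P(s_0,t_0+r)=\varphi_r\big(P(s_0-r,t_0)\big)=\varphi_r\big(A_1(t_0)+B_1(t_0)S(d)\big).
\]
Since $d_t\ne0$, $r$ is a continuously differentiable function of $d$. Finally, $\xi(P)=B_1w_s+B_0d_t$ and $B_0$ are linearly independent. So $S$ is exceptional near $d(s_0,t_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) Mark a second structure with the same distribution of $(Y,D,X)$ by tildes. It has the same functions $m_x$ and the same distribution of $V$. Define $\Psi$ by $\tilde G(\Psi(u,v)|v)=G(u|v)$. By \eqref{cond} and continuity in $v$,
\begin{equation}\label{psi}
\tilde f_x(y,m_x(v))=\Psi\big(f_x(y,m_x(v)),v\big)
\end{equation}
whenever the index is finite. Let $\mathcal O$ be the set of $(u,v)$ with $u\in f_x(\cY,m_x(v))$ for both $x$. By Assumption \ref{a1}(c) and the implicit function theorem, $\mathcal O$ is open and $\Psi$ is continuously differentiable on it.

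Suppose that $\partial\Psi/\partial v_j\neq0$ at a point of $\mathcal O$. Fix the other coordinates of $v$ and absorb the corresponding regressors in the intercepts. Write $d=m_{0j}(v_j)$ and $S=S_j$. By \eqref{psi}, the map
\[
(s,d)\mapsto\big(f_0(s,d),\tilde f_0(s,d)\big)^\top=A_0(s)+B_0(s)d
\]
has a nonsingular Jacobian near the corresponding point. In particular, $B_0\ne0$. Near this point, the equation $f_0(s,d)=f_1(t,S(d))$ defines a continuously differentiable function $t=R(s,d)$ with $R_s>0$. Again by \eqref{psi},
\[
A_0(s)+B_0(s)d=A_1(t)+B_1(t)S(d)\qquad\text{at }t=R(s,d),
\]
where $A_1,B_1$ collect the coefficients of $f_1$ and $\tilde f_1$.

If $R_d$ vanishes throughout the neighborhood, fixing $s$ shows that $S$ is affine on an interval, and hence exceptional there. Otherwise, we can solve $t=R(s,d)$ for $d=d(s,t)$ on a rectangle, with $d_sd_t\ne0$. The functions $1,f_0,\tilde f_0$ are then linearly independent elements of $\cN$. By Lemma \ref{l2}, $S$ is exceptional on an interval. Both cases contradict the hypothesis.

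So all derivatives of $\Psi$ with respect to $v$ vanish on $\mathcal O$. For $u\in\cU$, the set $\mathcal O$ contains $\{u\}\times(0,1)^k$. Hence $\Psi(u,\cdot)$ equals a constant $\tilde u$. Integrating $\tilde G(\tilde u|v)=G(u|v)$ gives $\tilde\Lambda(\tilde u)=\Lambda(u)$. If $f_x(y,d)=u$, then $\tilde f_x(y,d)=\tilde u$ by \eqref{psi}, and so $\tilde F^*_x(y|d)=F^*_x(y|d)$.

(b) Each $\varphi_r$ is an affine map. Replacing the second line in \eqref{exc} by its image under $\varphi_{r(d_*)}$, we may assume $r(d_*)=0$. Choose linear coordinates in which both components of $\xi(A_0+B_0d_*)$ are positive. Define
\[
\big(f_x(y,d),\tilde f_x(y,d)\big)^\top=P_x(y,d):=\varphi_y(A_x+B_xd).
\]
These indices are affine in $d$, and $P_1(y,S(d))=P_0(y-r(d),d)$. The Jacobian of $P_0$ at $(0,d_*)$ is nonsingular. Choose $\varepsilon>0$ and $\cD_0$ so small that $|r|<\varepsilon$ on $\cD_0$ and that, on $[-2\varepsilon,2\varepsilon]\times\cD_0$, the map $P_0$ is injective and both of its components have positive $y$-derivative.

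Let $m_0$ be the increasing affine map onto $\cD_0$, and let $m_1=S\circ m_0$. Define $G$ by $G(f_0(y,m_0(v))|v)=\Phi(y)$ for $|y|\le2\varepsilon$, and continue $\Phi^{-1}(G(\cdot|v))$ with slope one beyond this range. Define $\tilde G$ from $\tilde f_0$ in the same way. Take errors that do not depend on $y$. Finally, reset all indices to $-\infty$ for $y<-\varepsilon$ and to $\infty$ for $y\ge\varepsilon$.

Both structures satisfy Assumption \ref{a1} with $\cY=(-\varepsilon,\varepsilon)$. For $-\varepsilon\le y<\varepsilon$, both give
\[
F_0(y|d)=\Phi(y),\qquad F_1(y|S(d))=\Phi(y-r(d)).
\]
If $\cD_0$ is short enough, $u_*=f_0(0,d_*)=f_1(0,S(d_*))$ belongs to $\cU$. Take two distinct points near $(0,d_*)$ on the curve $f_0=u_*$. They have the same value of $F^*_0$. By injectivity of $P_0$, they have different values of $\tilde f_0$ and hence of $\tilde F_0^*$. So $F_0^*\neq\tilde F_0^*$ at one of them.

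(c) The flow has derivative $e^{rM}$ and satisfies $\xi\circ\varphi_r=e^{rM}\xi$. Put $\ell_x(z)=B_x\wedge\xi(A_x+B_xz)$. Differentiating \eqref{exc} and taking the wedge product with $\xi(A_0+B_0d)$ gives
\begin{equation}\label{ell}
\ell_0(d)=e^{r(d)\tr M}S'(d)\,\ell_1(S(d)).
\end{equation}
Both $\ell_x$ are nonzero by Definition \ref{def}.

There is a nonzero polynomial $q$ on $\R^2$ of degree at most two with $q\circ\varphi_r=e^{r\tr M}q$. We can take $q=\xi\wedge M\xi$ unless it vanishes identically. In that case, every nonzero value of $\xi$ is an eigenvector of $M$. If these values span the plane, they include infinitely many directions. Then $M$ is a multiple of the identity, and $q=\|\xi\|^2$ works. Otherwise $\xi=q\,e$ for a fixed vector $e$ and an affine function $q$, and this $q$ works.

Put $q_x(z)=q(A_x+B_xz)$. Then $q_0(d)=e^{r(d)\tr M}q_1(S(d))$. If $q_0$ were zero, $q$ would vanish on the open set swept out by the first line under the flow, which is impossible. So both $q_x$ are nonzero. Eliminating the exponential with \eqref{ell} gives \eqref{ode}.
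\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By the implicit function theorem, $d(s,t)$ is continuously differentiable with $d_sd_t\ne0$. Let $\tilde f(s,t)$ be the common value of the two sides of \eqref{system}, and let $f(s,t)$ be this value for the true coefficients. By transversality, $f$ is not constant on any rectangle. By Lemma \ref{l2}(a) and connectedness, a solution that vanishes on one rectangle vanishes on $\Omega$, and then its coefficients vanish on $\Omega_0$ and $\Omega_1$.

(a) By Lemma \ref{l2}(b), $\tilde f=\alpha+\lambda f$ on a rectangle, and hence on $\Omega$.

(b) Write $P=(f,\tilde f)^\top$ as in \eqref{P}, and put
\[
\chi_x(y_1,y_2)=\big(B_x(y_2)-B_x(y_1)\big)\wedge\big(A_x(y_2)-A_x(y_1)\big).
\]
Take $s_1\neq s_2$ and $t_1\ne t_2$ in a rectangle $I\times J\subset\Omega$. Let the subscript $ij$ denote evaluation at $(s_i,t_j)$, and put $z_{ij}=(d_{ij},P_{ij})\in\R^3$. We compute
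\[
W=\det(z_{12}-z_{11},\,z_{22}-z_{11},\,z_{21}-z_{11})
\]
in two ways. Subtract the third column from the second and use $z_{i2}-z_{i1}=(d_{i2}-d_{i1})(1,B_0(s_i))$. This gives
\[
W=(d_{12}-d_{11})(d_{22}-d_{21})\,\chi_0(s_1,s_2).
\]
Exchanging $z_{12}$ and $z_{21}$ reverses the sign of $W$. Replacing $d$ by $w$ multiplies $W$ by the constant $S'>0$. The same computation therefore gives
\[
-S'W=(w_{21}-w_{11})(w_{22}-w_{12})\,\chi_1(t_1,t_2).
\]
Both products of differences are positive. So there is a sign $\sigma\in\{-1,0,1\}$ such that $\chi_0$ has sign $\sigma$ at all pairs of distinct points of $I$, and $\chi_1$ has sign $-\sigma$ at all pairs of distinct points of $J$. Overlapping rectangles have the same $\sigma$, so $\sigma$ is constant on $\Omega$. Near a point of $\Omega_0\cap\Omega_1$, exclusion gives $\chi_0=\chi_1$. Hence $\sigma=0$ and $W=0$.

Now fix $(s_1,t_1)$. Every $z_{22}$ lies in the plane through $z_{11}$ with directions $(1,B_0(s_1))$ and $(1,S'B_1(t_1))$. By transversality, this plane is a graph over the first two coordinates. So $\tilde f=\alpha+\lambda f+\delta d$ on the rectangle. As $S$ is affine, $d$ is itself a solution, and the identity extends to $\Omega$. For $y\in\Omega_0\cap\Omega_1$, it follows that
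\[
0=\tilde f_0(y,z)-\tilde f_1(y,z)=\delta\,(z-S^{-1}(z))\qquad\text{for all }z.
\]
Since $S$ is not the identity, $\delta=0$.

For the last claim, note that any observationally equivalent structure solves \eqref{system}. At the stated index values $u$, \eqref{psi} gives $\Psi(u,v)=\alpha+\lambda u$ for all $v$. We conclude as in the proof of Theorem \ref{t1}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n$ the empirical process. Put $r_n=(\log n/(nh))^{1/2}$. By Assumption \ref{a2}(c), $r_n^2/h$ and $h^3$ are $o(n^{-1/2})$. All orders below are uniform in the arguments.

\emph{Step 1: The crossings.} Put $\epsilon_x=\hat F_x-F_x$ and $\eta=\hat S-S$. Kernel averages over a bounded VC-type class deviate from their means by $O_p(r_n)$ \citep{em05}. We apply this to the numerator and denominator of $\hat F_x$, with the kernels $\kappa$ and $\kappa'$. Their biases are $O(h^3)$, and those of their derivatives are $O(h^2)$. For $y\in\cY_x$ and $d$ in a compact subset of $\cD_x$, this gives $\epsilon_x=O_p(r_n)$, $\partial_d\epsilon_x=O_p(r_n/h)$ and
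\begin{equation}\label{lin}
\sqrt n\,\epsilon_x(y|d)=\mathbb G_n\frac{1\{X=x\}\kappa_h(D-d)\big[1\{Y\le y\}-F_x(y|d)\big]}{\Pr(X=x)p_x(d)}+o_p(1).
\end{equation}
By the delta method for quantiles \citep[Chapter 21]{vdv98}, $\sqrt n\,\eta$ equals on $K$, up to $o_p(1)$, an empirical process over a Donsker class. Its limit has continuous paths.

Let $\Delta(s,t,d)=F_0(s|d)-F_1(t|S(d))$. At a crossing,
\[
\Delta_d=\frac{\partial_yF_1}{\partial_yf_1}\,\big(b_0(s)-b_1(t)S'(d)\big)\ne0.
\]
By uniqueness and compactness, $d(s,t)$ is continuous on the support of $\omega$, and $|\Delta(s,t,z)|\ge c|z-d(s,t)|$ for $z\in K$ and some $c>0$. Also, $\Delta$ changes sign at $d(s,t)$. Its estimate is continuous in $z$ and has error $O_p(r_n)$. So $\hat d$ exists with probability tending to one, and $\hat d-d=O_p(r_n)$. A Taylor expansion, the bound on $\partial_d\epsilon_x$ and the asymptotic equicontinuity of $\sqrt n\,\eta$ give
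\begin{align*}
\hat w-w&=S'(d)(\hat d-d)+\eta(d)+o_p(n^{-1/2}),\\
\Delta_d\,(\hat d-d)&=-\epsilon_0(s|d)+\epsilon_1(t|w)+\partial_wF_1(t|w)\,\eta(d)+o_p(n^{-1/2}).
\end{align*}
The residual at the true parameter is $\hat e=b_0(s)(\hat d-d)-b_1(t)(\hat w-w)$. Thus
\begin{equation}\label{res}
\hat e(s,t)=c_0(s,t)\epsilon_0(s|d)+c_1(s,t)\epsilon_1(t|w)+c_2(s,t)\eta(d)+o_p(n^{-1/2})
\end{equation}
with deterministic, locally Lipschitz functions $c_i$.

\emph{Step 2: The normal equations.} On bounded measurable functions with the supremum norm, define
\begin{align*}
(L\tilde\theta)(s,t)&=\tilde f_0(s,d(s,t))-\tilde f_1(t,w(s,t)),\\
L^*g&=\Big(\int\omega g\,(1,d)^\top\dd t,\ -\int\omega g\,(1,w)^\top\dd s\Big).
\end{align*}
Let $\cA=L^*L+\Pi^*\Pi$, where $\Pi^*$ is the adjoint of $\Pi$ in $L_2$. Define $\hat L,\hat L^*,\hat\cA$ in the same way with $\hat d,\hat w$. The normal equations of \eqref{ls} are $\hat\cA\hat\theta=\Pi^*e_2$.

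The operator $\cA$ is the sum of two parts. The first multiplies by the matrices $\int\omega(1,d)^\top(1,d)\dd t$ and $\int\omega(1,w)^\top(1,w)\dd s$. These are continuous on the compact intervals $\cY_x$. They are positive definite because $\{\omega>0\}$ projects onto both intervals and $d_t,w_s\neq0$. The second part is an integral operator with a continuous kernel. It is compact and its values are continuous functions.

If $\cA\tilde\theta=0$, then $\tilde\theta$ is therefore continuous, and $\iint\omega(L\tilde\theta)^2+\|\Pi\tilde\theta\|^2=0$. The interior of $\{\omega>0\}$ is a crossing set whose projections are the interiors of $\cY_0$ and $\cY_1$. By Theorem \ref{t2}(a), $\tilde f_x=\alpha+\lambda f_x$. Then $\Pi\tilde\theta=0$ gives $\alpha=\lambda=0$. By the Fredholm alternative, $\cA$ has a bounded inverse, and this inverse preserves continuity.

In operator norm, $\hat\cA-\cA$ and $\hat L^*-L^*$ are $O_p(r_n)$. So $\hat\cA$ is invertible with probability tending to one. Since $\hat\cA\theta=\hat L^*\hat e+\Pi^*e_2$ and $\hat e=O_p(r_n)$,
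\begin{equation}\label{theta}
\hat\theta-\theta=-\hat\cA^{-1}\hat L^*\hat e=-\cA^{-1}L^*\hat e+o_p(n^{-1/2}).
\end{equation}

\emph{Step 3: Averaging over the partner threshold.} We insert \eqref{res} in $L^*\hat e$. The term with $\eta$ is a bounded linear image of $\eta$ in the continuous functions. For the other terms, use a finite Lipschitz partition of unity on $\cY_0\times\cY_1$. It reduces the problem to small closed rectangles $I\times J$ near which $d(s,t)$ extends to a twice continuously differentiable function with $d_sd_t\neq0$.

Consider the term $\int_Ic(s,t)\epsilon_0(s|d(s,t))\dd s$ with $c$ Lipschitz. Substitute $z=d(s,t)$, with inverse $s(t,z)$. By \eqref{lin}, $\sqrt n$ times this term equals
\[
\int\kappa(\zeta)\,\mathbb G_n\gamma_t(Y,X,D+h\zeta)\dd\zeta+o_p(1),
\]
where, for a Lipschitz function $\bar c$,
\[
\gamma_t(Y,X,z)=1\{X=0\}\,1\{z\in d(I,t)\}\,\bar c(t,z)\big[1\{Y\le s(t,z)\}-F_0(s(t,z)|z)\big].
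\]
The function $s(t,z)$ and the endpoints of $d(I,t)$ are Lipschitz, and $(Y,D)$ has a bounded density on the relevant region. Let $\delta$ be small and let $(t,\delta)$ vary in a ball of radius $\varepsilon$. Then the bounded function $\gamma_t(Y,X,D+\delta)$ varies by $O(\varepsilon)$ outside an event of probability $O(\varepsilon)$. So this class is continuous in $L_2$ and has polynomial bracketing numbers. It is therefore Donsker \citep[Theorem 19.5]{vdv98}. By asymptotic equicontinuity, the integral over $\zeta$ equals $\mathbb G_n\gamma_t(Y,X,D)+o_p(1)$.

For the integral of $\epsilon_0$ over $t$, the same substitution applies, and the threshold $s$ now stays fixed. The terms with $\epsilon_1$ follow by exchanging the groups. A finite union of Donsker classes is Donsker. Hence $\sqrt nL^*\hat e$ converges to a centered Gaussian process with continuous paths, jointly with any further Donsker empirical process. By \eqref{theta}, so does $\sqrt n(\hat\theta-\theta)$.

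\emph{Step 4: The link.} Define $U_i$ like $\hat U_i$, but with the true index. Enlarge $\cJ$ slightly to a compact interval $\cJ'$ that still satisfies Assumption \ref{a2}(d). For $u$ in a neighborhood of $\cJ'$, let $y_x(u,d)\in\cY_x$ solve $f_x(y,d)=u$. Then $\Pr(U_i\le u\,|\,X_i,D_i)=G(u|V_i)$. The derivative $\partial_uG=\partial_yF_x/\partial_yf_x$ is positive, bounded and continuous in $u$. So $\Lambda$ has a continuous positive derivative on $\cJ'$. For a bounded function $g(y,x,d)$, put
\begin{align*}
\Lambda_n(u,g)&=\mathbb P_n1\{U+n^{-1/2}g(Y,X,D)\le u\},\\
\Gamma g(u)&=\mathbb E\big[g(y_X(u,D),X,D)\,\partial_uG(u|V)\big].
\end{align*}
For fixed $g$ that is continuous on the sets $\cY_x\times\overline{\cD}_x$, we claim that, uniformly on $\cJ'$,
\begin{equation}\label{link}
\sqrt n\big(\Lambda_n(u,g)-\Lambda(u)\big)=\mathbb G_n1\{U\le u\}-\Gamma g(u)+o_p(1).
\end{equation}
The indicator in $\Lambda_n$ differs from $1\{U\le u\}$ only if $|U-u|\le n^{-1/2}\|g\|_\infty$. This event has probability $O(n^{-1/2})$. Both families of indicators are monotone in $u$, so their differences have polynomial bracketing numbers uniformly in $n$. The empirical process of the differences is thus $o_p(1)$ \citep[Lemma 19.34]{vdv98}. On the same event, $g(Y,X,D)=g(y_X(u,D),X,D)+o(1)$. Conditioning on $(X,D)$ and dominated convergence show that the mean of the difference is $-n^{-1/2}(\Gamma g(u)+o(1))$. This proves \eqref{link}.

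Let $\hat g=\sqrt n(\hat f-f)$ and $\varepsilon>0$. By Step 3, there are finitely many continuous functions $g_j$ such that, with probability at least $1-\varepsilon$ for large $n$, $\|\hat g-g_j\|_\infty\le\varepsilon$ for some $j$. On this event,
\[
\Lambda_n(u,g_j+\varepsilon)\le\Lambda_n(u,\hat g)\le\Lambda_n(u,g_j-\varepsilon).
\]
Since $\Gamma$ is bounded and linear, \eqref{link} also holds with $\hat g$ in place of $g$. Its right side is asymptotically equicontinuous in $u$. Now let $u=f_x(y,d)\in\cJ$. Evaluating \eqref{link} at $u+n^{-1/2}\hat g(y,x,d)$ gives
\[
\sqrt n\big(\hat F_x^*(y|d)-F^*_x(y|d)\big)=\mathbb G_n1\{U\le u\}-\Gamma\hat g(u)+\Lambda'(u)\hat g(y,x,d)+o_p(1).
\]
The theorem follows from Step 3 and the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
On $T$, the derivative of $F_x^*(\cdot|d)$ is at least some $c>0$. Let $Z_n=\sqrt n(\hat F^*_x-F^*_x)(\cdot|d)$. For $z\le y$,
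\[
\sqrt n\big(\hat F^*_x(z|d)-\hat F^*_x(y|d)\big)\le Z_n(z)-Z_n(y)-c\sqrt n(y-z).
\]
The right side can be positive only if $y-z\le2\|Z_n\|_\infty/(c\sqrt n)$. By asymptotic equicontinuity, its positive part is $o_p(1)$ uniformly. This bounds both $\sqrt n(\hat F^+-\hat F_x^*)$ and $\sqrt n(\hat F^*_x-\hat F^-)$.
\end{proof}

\end{document}
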